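\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\imb}{\mathrm{imb}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\blue}{\mathrm{blue}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\arc}{\mathrm{ArcBalance}}

\title{The Limits of Reductions: Balance and Fairness Make\\ Hierarchical Clustering Strictly Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to obtain a balanced or fair hierarchical clustering is to compute an unconstrained one and repair it. Knittel et al.\ developed such reductions for Dasgupta's cost function. We show that when the constraint is exact, every efficient algorithm must lose a nearly logarithmic factor. It is NP-hard to approximate the cheapest perfectly balanced hierarchy within $\Omega(\log n/\log\log n)$, and the same holds for the cheapest exactly fair hierarchy on two equally represented colors. Both results hold on unweighted forests and tolerate polynomially small violations of the constraint. The unconstrained problem has an $O(\sqrt{\log n})$-approximation on all graphs, so either constraint makes it strictly harder unless $\mathrm P=\mathrm{NP}$. For balance, our bound on the loss is optimal up to the $\log\log n$ factor: we make any hierarchy perfectly balanced while multiplying its cost by $O(\log n)$. The same reduction achieves $\epsilon$-relative balance with a loss of $O(\log(1/\epsilon))$, which improves the previous $O(1/\epsilon)$ and is best possible.
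\end{abstract}

\section{Introduction}

Users of a clustering often need more than clusters of similar points. They may require each cluster to represent protected groups in proportion \citep{chierichetti}, or they may require clusters of equal size. A hierarchical clustering is a tree of nested clusters that can be read at any resolution, so for a hierarchy these requirements apply at every level.

A standard measure of a hierarchy's quality is the $\cost$ of \citet{dasgupta}, which charges each pair of points its similarity times the size of the smallest cluster containing it. Without constraints, recursive sparsest cut approximates $\cost$ within $O(\sqrt{\log n})$ \citep{arv,charikar,cohenaddad}, and within a factor of $2$ on unweighted trees \citep{hogemo}. No constant factor is possible in general under the Small-Set Expansion Hypothesis \citep{charikar}.

\citet{ahmadian} introduced the fair version and gave an $O(n^{5/6}\log^{5/4}n)$-approximation for exact fairness on two equally represented colors. \citet{knittelA} proposed \emph{reductions}, which take any $\gamma$-approximate hierarchy and edit it until it meets a constraint. They obtained an $O(\gamma/\epsilon)$-approximation in which clusters split in half up to relative error $\epsilon$, and used it to obtain approximate fairness. \citet{knittelB} then reached a polylogarithmic ratio for approximate fairness. These papers narrow the gap between the constrained and unconstrained problems. They leave open whether it can be closed, and how much a reduction has to lose.

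This work shows that the gap cannot be closed for perfect balance or for exact fairness. For perfect balance, it determines the loss of the best efficient reduction up to a factor of $O(\log\log n)$. The only complexity assumption is $\mathrm P\ne\mathrm{NP}$.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Constraint & Previous ratio & Our ratio & Our NP-hardness\\
\midrule
None & $\gamma=O(\sqrt{\log n})$ & -- & --\\
$\epsilon$-relative balance & $O(\gamma/\epsilon)$ & $O(\gamma\log(1/\epsilon))$ & $\Omega(\log(1/\epsilon)/\log\log n)$\\
Perfect balance & -- & $O(\gamma\log n)$ & $\Omega(\log n/\log\log n)$\\
Exact fairness, two colors & $O(n^{5/6}\log^{5/4}n)$ & -- & $\Omega(\log n/\log\log n)$\\
\bottomrule
\end{tabular}
\caption{Summary of results. The hardness results hold on unweighted forests, where $\gamma=2$ is available. The hardness in the second row is for $\epsilon\ge n^{-1/6}$.}
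\label{tab:results}
\end{table}

\subsection{Our Contributions}

Table~\ref{tab:results} lists our results. The first is a reduction that achieves $\epsilon$-relative balance with a loss of $O(\log(1/\epsilon))$ and perfect balance with a loss of $O(\log n)$ (Theorem~\ref{thm:upper}). It uses a single new operator, the \emph{arc split}. On some graphs, every balanced hierarchy exceeds the unconstrained optimum by these factors (Theorem~\ref{thm:price}).

Those examples do not show that balance is computationally hard. An algorithm might still come close to the best \emph{balanced} hierarchy, however expensive that hierarchy is. Our main result rules this out (Theorem~\ref{thm:main}). We construct forests that either have a perfectly balanced and exactly fair hierarchy of cost $O(n\log n)$, or force cost $\Omega(n\log^2n/\log\log n)$ on every hierarchy that nearly satisfies even one of the two constraints. Telling these cases apart is NP-hard.

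The closest earlier hardness results concern flat partitions. Splitting a graph into many parts of exactly equal size admits no finite approximation ratio \citep{andreev}, and strong bounds persist on trees \citep{feldmann}. \citet{luczak} proved NP-completeness for arranging a graph on the leaves of a regular tree under a different objective. As in reductions from \textsc{3-Partition}, we encode a combinatorial problem in the sizes of subgraphs. However, making one level of the hierarchy hard does not suffice. Our own reduction pays only a constant times the input cost at each level, so a nearly logarithmic gap needs an obstruction that persists through nearly logarithmically many levels.

We create this obstruction from trees assembled out of paths of lengths $A(1\pm\xi)$, for various offsets $\xi$. A piece of a ``$+\xi$'' tree and the corresponding piece of a ``$-\xi$'' tree together have a size that is a power of two, at every scale. We choose the offsets so that any other way of reaching a power of two cuts many edges. A hierarchy must therefore bring opposite trees together before it starts to split them, and we show that doing so amounts to 3-coloring a graph.

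\section{Preliminaries}

The input is a graph $G=(V,E,w)$ on $n$ vertices with similarities $w\ge0$. A hierarchy $T$ is a rooted tree with leaf set $V$ in which every internal node has at least two children. A cluster is the set of leaves below a node. Logarithms are base two.

\subsection{Optimization Problem}

Let $n_T(e)$ be the size of the smallest cluster of $T$ containing both endpoints of $e$.

\begin{definition}[\citealp{dasgupta}]
The \textbf{cost} of $T$ is $\cost(T)=\sum_{e\in E}w(e)\,n_T(e)$.
\end{definition}

We write $\partial(C)$ for the weight of the edges leaving a set $C$. For a partition $\cP$, we write $\cut(\cP)=\frac12\sum_{C\in\cP}\partial(C)$. Missing edges have similarity zero. Giving them similarity $n^{-3}$ changes any cost by less than one, so our lower bounds also hold for complete graphs with positive weights.

\subsection{Balance and Fairness}

Throughout, $\epsilon<1/6$.

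\begin{definition}
A hierarchy is \textbf{$\epsilon$-relatively balanced} \citep{knittelA} if each child of each cluster $C$ with $|C|\ge1/(2\epsilon)$ has size between $(1/2-\epsilon)|C|$ and $(1/2+\epsilon)|C|$. It is \textbf{perfectly balanced} if each non-singleton cluster has two children whose sizes differ by at most one.
\end{definition}

A perfectly balanced hierarchy is $\epsilon$-relatively balanced for every $\epsilon>0$. For fairness we use the basic setting of \citet{ahmadian}, in which half of the vertices are red and half are blue. Let $\red(C)$ and $\blue(C)$ count the vertices of each color in $C$.

\begin{definition}
A hierarchy is \textbf{$\epsilon$-fair} if $(1/2-\epsilon)|C|\le\red(C)\le(1/2+\epsilon)|C|$ for every non-singleton cluster $C$. It is \textbf{exactly fair} if it is $0$-fair.
\end{definition}

\citet{knittelA} also require that a leaf have only leaves as siblings. The fair hierarchies we construct have this property, and our lower bounds do not use it.

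\section{Tree Properties and Operators}

For real $t\ge1$, let $\cP_t(T)$, or simply $\cP_t$, be the partition of $V$ into the maximal clusters of $T$ of size at most $t$. The following decomposition of $\cost$ by scale is standard \citep{charikar}. The proofs of all results are in the Appendix.

\begin{lemma}\label{lem:levels}
We have $\cost(T)\ge t\cdot\cut(\cP_t)$ for every $t\ge1$, and $\cost(T)\ge\frac12\sum_{j\ge0}2^j\cut(\cP_{2^j})$.
\end{lemma}

As \citet{knittelA} observed, relative balance nearly fixes the size of a cluster at a given depth.

\begin{lemma}\label{lem:drift}
Let $T$ be $\epsilon$-relatively balanced, and let $C$ be a cluster at depth $i$ whose proper ancestors have size at least $1/(2\epsilon)$. Then $i\le2\log n$. If $\epsilon i\le1/4$, then $|C|\ge n/2^{i+1}$ and $\bigl||C|-n/2^i\bigr|\le4\epsilon i\cdot n/2^i$.
\end{lemma}

\subsection{Tree Operators}

Fix a left-to-right order of the leaves of $T$, so that each cluster of $T$ is an interval. Our operator cuts a set along this order while keeping small clusters of $T$ intact. Splitting a leaf order into arcs goes back to \citet{bhatt}, and averaging over the position of the cut is the familiar random shift \citep{arora}.

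\begin{definition}
Let $C\subseteq V$ have size $s\ge2$, and let $t=\max\{1,\epsilon s\}$. The \emph{pieces} of $C$ are its nonempty intersections with the parts of $\cP_t(T)$. Arrange $C$ on a cycle in leaf order, and let $I$ be one of the $s$ arcs of $\lfloor s/2\rfloor$ consecutive vertices. The \textbf{arc split} at $I$ is $(C_1,C\setminus C_1)$, where $C_1$ is the union of the pieces whose first vertex lies in $I$.
\end{definition}

\begin{lemma}\label{lem:arc}
Both sides of every arc split have size within $\max\{1/2,\epsilon s\}$ of $s/2$. If the cheapest arc split cuts weight $W$, then
\[
sW\le\sum_{e\subseteq C:\ n_T(e)>\epsilon s}w(e)\min\{s,\,2n_T(e)\}.
\]
\end{lemma}

We also use a special case of the tree folding operator of \citet{knittelA}.

\begin{definition}
Take two ordered complete binary trees of equal height, one on the red vertices and one on the blue vertices. Their \textbf{fold} is the hierarchy whose non-singleton clusters are the unions of a red cluster and the blue cluster in the same position. Its lowest such clusters contain one vertex of each color.
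\end{definition}

A fold is perfectly balanced and exactly fair.

\section{Balanced Reductions}

Our reduction applies the cheapest arc split from the top down. Every split refers to the original tree $T$.

\begin{theorem}\label{thm:upper}
Given any hierarchy $T$ and $0\le\epsilon<1/6$, Algorithm~\ref{alg:arc} on $C=V$ returns in $O(n^2)$ time a hierarchy $T'$ with
\[
\cost(T')\le\bigl(6+4\log\min\{n,1/\epsilon\}\bigr)\cost(T).
\]
The hierarchy $T'$ is $\epsilon$-relatively balanced if $\epsilon>0$, and perfectly balanced if $\epsilon=0$.
\end{theorem}

\begin{algorithm}[h]
\caption{$\arc(C)$}\label{alg:arc}
\begin{algorithmic}[1]
\REQUIRE A set $C\subseteq V$. The graph $G$, hierarchy $T$ and parameter $\epsilon$ are fixed.
\ENSURE A balanced hierarchy on $C$.
\STATE If $|C|=1$, return a leaf
\STATE Let $(C_1,C_2)$ be an arc split of $C$ that cuts the least weight
\STATE Return a root with subtrees $\arc(C_1)$ and $\arc(C_2)$
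\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:arc}, an edge $e$ is charged $O(w(e)n_T(e))$ at each level, and is not charged in clusters larger than $n_T(e)/\epsilon$. Only $O(\log(1/\epsilon))$ levels therefore matter to it. This dependence on $\epsilon$ cannot be improved.

\begin{theorem}\label{thm:price}
For every $0<\epsilon<1/6$ there is an unweighted graph on $n=O(\epsilon^{-2})$ vertices on which every $\epsilon$-relatively balanced hierarchy costs $\Omega(\log(1/\epsilon))$ times the unconstrained optimum. In particular, perfect balance can force a loss of $\Omega(\log n)$.
\end{theorem}

\section{Hardness of Fair and Balanced Hierarchies}

We now state the main result.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ for which the following cases are NP-hard to distinguish. The input is an unweighted forest with $n/2$ red and $n/2$ blue vertices, where $n$ is a power of two.
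\begin{enumerate}
\item Some hierarchy is perfectly balanced, is exactly fair, and costs at most $12\,n\log n$.
\item For every $\epsilon\in[n^{-1/6},1/6)$, every hierarchy that is $\epsilon$-relatively balanced or $\epsilon$-fair costs at least
\[
c\cdot\frac{\log(1/\epsilon)}{\log\log n}\cdot n\log n.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $o(\log n/\log\log n)$-approximation for the cheapest hierarchy that is perfectly balanced, exactly fair, or both, even on unweighted forests. For the same constraints, no polynomial-time reduction turns every $\gamma$-approximate unconstrained hierarchy into an $o(\gamma\log n/\log\log n)$-approximate constrained one. For perfect balance on unweighted forests, the ratio $O(\log n)$ is attainable in polynomial time.
\end{corollary}

We reduce from the following form of the PCP theorem.

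\begin{theorem}[\citealp{feige}, Proposition 15; see also \citealp{chuzhoy}, Theorem 2.1]\label{thm:pcp}
For some constant $\delta_0>0$, it is NP-hard to decide whether a 5-regular graph with $m$ edges is 3-colorable (a \textsc{Yes} instance), or has at least $\delta_0m$ monochromatic edges under every 3-coloring (a \textsc{No} instance).
\end{theorem}

Fix such a graph $F$. We may assume that $m$ exceeds any given constant. Let $d$ be the largest power of two not exceeding $\log m$, and put
\[
\delta=\delta_0/60,\qquad K=\delta d^2,\qquad M=6md^2.
\]

\subsection{Signed Forests}

The first step turns coloring into a problem of cancelling signs within small sets. In the grid $\mathbb Z_d^2$, the \emph{lines} of directions $1$, $2$ and $3$ are the level sets of $a_1$, $a_2$ and $a_1+a_2$, respectively. Each line has $d$ points, and two lines of different directions meet in exactly one point.

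\begin{definition}
The \textbf{signed forest} $H$ has six nodes with \emph{label} $(f,a)$ for each edge $f=\{x,x'\}$ of $F$ and each $a\in\mathbb Z_d^2$. The nodes $(f,1,a)$, $(f,2,a)$, $(f,3,a)$ are positive. The nodes $(f,x,a)$, $(f,x',a)$, $(f,*,a)$ are negative. The edges of $H$ form the following stars, whose centers are chosen arbitrarily among their nodes.
\begin{itemize}
\item For each edge $f$ and each line $\ell$ of direction $i$, a \emph{line star} spans the $d$ nodes $(f,i,a)$ with $a\in\ell$.
\item For each vertex $x$ and each point $a$, a \emph{point star} spans the five nodes $(f,x,a)$ with $f\ni x$.
\end{itemize}
The nodes $(f,*,a)$ are isolated.
\end{definition}

Thus $H$ has $M$ nodes. For a set $S$ of nodes, the \emph{imbalance} $\imb(S)$ is the sum, over all labels, of the absolute difference between the numbers of positive and negative nodes of $S$ with that label.

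\begin{lemma}\label{lem:signed}
\begin{enumerate}
\item[(a)] If $F$ is a \textsc{Yes} instance, the nodes of $H$ can be partitioned into groups of size $2d$ or $10d$, each with imbalance zero and with no edges leaving it.
\item[(b)] Suppose $F$ is a \textsc{No} instance. Let $Z$ be a set of nodes, and let $\cS$ be a partition of the nodes in which each part has at most $K$ nodes outside $Z$. Then
\[
2\,\cut(\cS)+2|Z|+\sum_{S\in\cS}\imb(S\setminus Z)\ge\delta M.
\]
\end{enumerate}
\end{lemma}

The direction of a line plays the role of a color. A small part contains few crossings of lines, so almost all of the point stars that it cancels must use a single direction.

\subsection{Encoding Labels as Sizes}

Next we represent labels by numbers. There are too many labels to give each one its own number without creating accidental cancellations, so we first encode them over a small alphabet. We use a Chinese remainder code, in the same way that set systems with small intersections are used to sketch sparse vectors \citep{berinde}.

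Number the labels $1,\dots,R$, where $R=md^2$. Let $P$ be the least power of two that is at least $2K\log R$, and let $p_1,\dots,p_P$ be the first $P$ primes. The \emph{symbol} of label $r$ at position $h$ is the pair $(h,\,r\bmod p_h)$. There are $Q=\sum_hp_h=(\log m)^{O(1)}$ symbols, which we number $1,\dots,Q$. For a set $S$ of nodes, define $u(S)\in\mathbb Z^Q$ by letting $u_q(S)$ be the sum of the signs of the nodes of $S$ whose label has $q$ among its $P$ symbols.

\begin{lemma}\label{lem:code}
If $|S|\le K$, then $\|u(S)\|_1\ge\frac P2\,\imb(S)$.
\end{lemma}

For a dyadic rational $y$, let $\wt(y)$ be the least number of terms $\pm2^j$, with $j\in\mathbb Z$, that sum to $y$. This function is subadditive and is unchanged when $y$ is multiplied by a power of two. Each symbol receives an \emph{offset}, and we need the offsets to satisfy no approximate linear relation with few terms.

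\begin{lemma}\label{lem:offsets}
Let $\Lambda\ge2^{10}$ be a power of two, let $Q,\kappa\le\Lambda$ be positive integers, and put $A=\Lambda^{4\kappa}$. In deterministic time $A^{O(1)}$ one can find multiples $\xi_1,\dots,\xi_Q\in[0,1/2)$ of $1/A$ with the following property. For all integers $1\le k\le\kappa$ and all dyadic rationals $y_0,\dots,y_Q$ with $\sum_{q=0}^Q\wt(y_q)\le k$,
\[
\Bigl|y_0+\sum_{q=1}^Qy_q\xi_q\Bigr|\ge\Lambda^{-4k}\max_{1\le q\le Q}|y_q|.
\]
\end{lemma}

\subsection{The Hard Instance}\label{sec:instance}

Let $\Lambda$ be the least power of two that is at least $\max\{Q,\log^2m\}$. Let $M'$ be the least power of two that is at least $2M$. Let $\kappa$ be the least positive integer with $A=\Lambda^{4\kappa}\ge2M'P$, and put
\[
N=A^4,\qquad D=PNA,\qquad n=2M'D.
\]
Then $A\le2M'P\Lambda^4$, so $n$ is polynomial in $m$. For large $m$ we have
\begin{equation}\label{eq:params}
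\begin{gathered}
A^5\le n\le A^6,\qquad 4MD\le n\le8MD,\qquad \Omega(\log n)\le d\le\log n,\\
\max\{2^{10},\,Q,\,\kappa,\,16\log n\}\le\Lambda\le(\log n)^{O(1)}.
\end{gathered}
\end{equation}
Fix offsets $\xi_q$ as in Lemma~\ref{lem:offsets}. Write $\low(j)$ for the largest power of two dividing a positive integer $j$.

\begin{definition}
A \textbf{strand} is a tree with $PN$ \emph{heads}, numbered $0,\dots,PN-1$, in which each head $j\ge1$ is adjacent to head $j-\low(j)$. Each head is also the first vertex of its own path, called an \emph{atom}. For $1\le h\le P$, \emph{block} $h$ consists of the atoms with heads $(h-1)N,\dots,hN-1$.

In a \emph{neutral} strand every atom has $A$ vertices. Now let $v$ be a node of $H$ with sign $\sigma_v$, and let $q$ be the symbol of its label at position $h$. In the \emph{strand of $v$}, block $h$ has sign $\sigma_v$ and symbol $q$, and each of its atoms has $A(1+\sigma_v\xi_q)$ vertices.
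\end{definition}

The forest $G$ contains the strands of the $M$ nodes of $H$ and $M'-M$ neutral strands, all red, together with $M'$ neutral blue strands. For each edge of $H$, we join head $0$ of one corresponding strand to head $0$ of the other. All edges have unit weight.

Every atom has between $A/2$ and $3A/2$ vertices, so every strand has at least $D/2\ge N$ vertices. Two strands with the same label and opposite signs have $2D$ vertices in total. Each label has three nodes of each sign, so $G$ has exactly $n/2$ vertices of each color.

In the \textsc{Yes} case we pair opposite strands, split each pair in step, and fold the red tree onto the blue tree.

\begin{lemma}\label{lem:yes}
If $F$ is a \textsc{Yes} instance, then $G$ has a perfectly balanced, exactly fair hierarchy of cost at most $12\,n\log n$.
\end{lemma}

For the \textsc{No} case, let $x_b(C)$ be the number of heads of block $b$ that lie in $C\subseteq V$. Define the \emph{charge} $y(C)\in\mathbb Z^Q$ by
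\[
y_q(C)=\sum_{b\text{ has symbol }q}\mathrm{sign}(b)\,x_b(C).
\]
Neutral blocks have no symbol and do not contribute. Charge is additive over disjoint sets. Hence, once a hierarchy has separated opposite charges, they remain separated at all lower levels.

\begin{lemma}\label{lem:coarse}
Let $F$ be a \textsc{No} instance, and let $T$ be any hierarchy on $G$. Either $\cost(T)=\Omega(n\log^2n)$, or
\[
\sum_{C\in\cP_t}\|y(C)\|_1\ge\frac{\delta n}{32A}\qquad\text{for every }1\le t<N.
\]
\end{lemma}

On the other hand, a small set with few boundary edges contains a number of heads that has few signed binary digits.

\begin{lemma}\label{lem:digits}
If $|C|<N$, then $\sum_b\wt(x_b(C))\le2\,\partial(C)$, where the sum is over all blocks of $G$.
\end{lemma}

Balance and fairness each impose an approximate linear equation on these numbers. By Lemma~\ref{lem:offsets}, a cluster with few boundary edges can satisfy that equation only if it carries very little charge.

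\begin{lemma}\label{lem:local}
Let $1/A\le\epsilon\le\Lambda^{-20}$ and $k=\lfloor\log(1/\epsilon)/(20\log\Lambda)\rfloor$. Let $T$ be a hierarchy on $G$ that is $\epsilon$-relatively balanced or $\epsilon$-fair, and let $A^3\le t<N$. Then every $C\in\cP_t$ satisfies
\[
\|y(C)\|_1\le\frac{\delta|C|}{64A}+\frac{3t}{kA}\,\partial(C).
\]
\end{lemma}

The first case of Theorem~\ref{thm:main} is Lemma~\ref{lem:yes}. For the second, Lemmas~\ref{lem:coarse} and~\ref{lem:local} force cost $\Omega(kn)$ at each of $\Omega(\log n)$ scales, and Lemma~\ref{lem:levels} adds these costs.

\appendix

\section{Limitations}

A factor of $\log\log n$ separates our bounds for perfect balance on forests. It enters through Lemma~\ref{lem:offsets}, where each term of a relation can be chosen in polylogarithmically many ways. We do not know whether it can be removed. On general graphs, Theorem~\ref{thm:upper} gives $O(\log^{3/2}n)$, so a further factor of $\sqrt{\log n}$ remains between the algorithm and the hardness result.

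For fairness we prove only a lower bound, and we do not claim that it is tight. Theorem~\ref{thm:main} also gives a growing gap only when $1/\epsilon$ is superpolylogarithmic. It does not rule out constant-factor reductions that compete with the best constrained hierarchy when the slack is constant.

\section{Proofs: Tree Properties and Operators}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
The partition $\cP_t$ cuts $e$ exactly when $n_T(e)>t$. This gives the first bound. The second follows because the powers $2^j<n_T(e)$ with $j\ge0$ sum to less than $2n_T(e)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Each step from the root to $C$ multiplies the size by a factor in $[1/2-\epsilon,1/2+\epsilon]$. These factors are below $2/3$, so $i\le\log_{3/2}n\le2\log n$. The ratio $|C|/(n/2^i)$ lies between $(1-2\epsilon)^i$ and $(1+2\epsilon)^i$. If $\epsilon i\le1/4$, the former is at least $1-2\epsilon i\ge1/2$, and the latter is at most $e^{2\epsilon i}\le1+4\epsilon i$.
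\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
Pieces are intervals of $C$ with at most $t$ vertices. Every vertex of $C_1\setminus I$ belongs to the piece containing the last vertex of $I$, so there are at most $t-1$ of them. Every vertex of $I\setminus C_1$ belongs to the piece containing the first vertex of $I$, and that piece then starts outside $I$. So there are at most $t-1$ of these as well. Hence $|C_1|$ is within $t-1$ of $\lfloor s/2\rfloor$, and within $t-1/2\le\max\{1/2,\epsilon s\}$ of $s/2$.

Consider an edge $e\subseteq C$. If $n_T(e)\le t$, it lies in one piece and is never cut. Otherwise, the smallest cluster of $T$ containing $e$ contains the pieces of both endpoints. The first vertices of these pieces are then fewer than $n_T(e)$ positions apart in $C$. At most $2n_T(e)$ arcs contain exactly one of them, so at most $\min\{s,2n_T(e)\}$ arc splits cut $e$. Summing over the $s$ arc splits, each of which cuts weight at least $W$, proves the bound.
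\end{proof}

\section{Proofs: Results}

\subsection{Balanced Reductions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first part of Lemma~\ref{lem:arc} gives the balance guarantees. It also shows that each side of a split of $C$ has size at most $2|C|/3$, so both sides are nonempty. The cost of $T'$ is the sum, over its clusters $C$, of $|C|$ times the weight cut when $C$ is split. By the second part of the lemma,
\[
\cost(T')\le\sum_{e\in E}w(e)\sum_{\substack{C\text{ a cluster of }T'\\ e\subseteq C,\ \epsilon|C|<n_T(e)}}\min\{|C|,\,2n_T(e)\}.
\]
Fix $e$, and put $r=n_T(e)$ and $\mu=\min\{n,1/\epsilon\}$. The clusters in the inner sum form a chain whose sizes grow by a factor of at least $3/2$ at each step. Those of size at most $2r$ contribute at most $6r$. The others have sizes in $(2r,\mu r]$, so they number at most $1+\log_{3/2}(\mu/2)\le2\log\mu$, and each contributes $2r$. The inner sum is therefore at most $(6+4\log\mu)r$. The running time is bounded in Appendix~\ref{apx:runtime}.
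\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We may assume $\epsilon\le1/16$. Let $b$ be the largest integer with $g=(4^b-1)/3\le1/(16\epsilon)$, so that $b=\Theta(\log(1/\epsilon))$. Take $g$ disjoint cliques of size $s=\lceil4/\epsilon\rceil$. Then $n=gs=O(\epsilon^{-2})$. A hierarchy that first separates the cliques costs at most $ns^2/2$.

Let $T$ be $\epsilon$-relatively balanced, and let $1\le i\le2b$. We have $\epsilon i\le2\epsilon g\le1/8$ and $n/2^i\ge s/4$. By induction on $i$, Lemma~\ref{lem:drift} applies at depth $i$: the clusters there have size at least $n/2^{i+1}\ge s/8\ge1/(2\epsilon)$. Since $\epsilon<1/6$, every split above this depth has two sides. So the clusters at depth $i$ form a partition $\mathcal D_i$ with $2^i$ parts. Each part has size within $4\epsilon i\,n/2^i\le2\epsilon gs\le s/8$ of $sg/2^i$.

The binary digits of $g$ alternate, so $g/2^i$ is at distance at least $1/4$ from every integer. The size of each $C\in\mathcal D_i$ is therefore at distance at least $s/8$ from every multiple of $s$. If $C$ contains $z_j$ vertices of clique $j$, then
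\[
\partial(C)=\sum_jz_j(s-z_j)\ge\frac s2\sum_j\min\{z_j,s-z_j\}\ge\frac{s^2}{16}.
\]
Thus $\cut(\mathcal D_i)\ge2^is^2/32$. An edge first cut by $\mathcal D_i$ has $n_T(e)\ge n/2^i\ge\frac12\sum_{i'\ge i}n/2^{i'}$. Hence
\[
\cost(T)\ge\frac12\sum_{i=1}^{2b}\frac n{2^i}\,\cut(\mathcal D_i)\ge\frac{b\,ns^2}{32},
\]
which is at least $b/16$ times the unconstrained optimum. The statement about perfect balance follows because a perfectly balanced hierarchy is $\epsilon$-relatively balanced and $\log n=O(\log(1/\epsilon))$.
\end{proof}

\subsection{Signed Forests}

\begin{proof}[Proof of Lemma~\ref{lem:signed}]
(a) Fix a proper coloring of $F$ with colors $1,2,3$. For each vertex $x$, and each line $\ell$ whose direction is the color of $x$, form one group. It consists of the five line stars of $(f,\ell)$ with $f\ni x$ and the $d$ point stars of $(x,a)$ with $a\in\ell$, and has $10d$ nodes.

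For each edge $f$, and each line $\ell$ whose direction is the color missing from the endpoints of $f$, form another group. It consists of the line star of $(f,\ell)$ and the nodes $(f,*,a)$ with $a\in\ell$, and has $2d$ nodes.

Every node is used exactly once, and each group is a union of components of $H$. Each label that occurs in a group occurs there once with each sign.

\medskip
(b) Within each set $S\setminus Z$, match as many positive nodes as possible to negative nodes with the same label. Exactly $\Delta=\sum_S\imb(S\setminus Z)$ nodes outside $Z$ remain unmatched.

Say that a line star is \emph{anchored} in $S$ if more than $d/2$ of its nodes lie in $S\setminus Z$. Call a positive node \emph{stray} unless it lies in $S\setminus Z$ for a part $S$ in which its star is anchored. Suppose a line star has $c'$ cut edges and $z$ nodes in $Z$. The part containing its center has at least $d-c'-z$ of its nodes outside $Z$. If $c'+z<d/2$, the star is anchored there and has at most $c'+z$ stray nodes. Otherwise it has at most $d\le2(c'+z)$ stray nodes. In both cases it has at most $2(c'+z)$.

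Call a pair $(x,a)$ \emph{bad} if its point star satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] It has a cut edge or a node in $Z$.
\item[(ii)] It has an unmatched node outside $Z$.
\item[(iii)] It has a node matched to a stray node.
\item[(iv)] None of the above holds, but two of its nodes are matched into line stars of different directions.
\end{enumerate}
The stars of $H$ are disjoint, so conditions (i)--(iii) account for at most $2\,\cut(\cS)+2|Z|+\Delta$ pairs.

In case (iv), the two line stars are anchored in the same part. Their lines cross only at $a$, and $x$ is an endpoint of the edge $f$ of either star. A given pair of line stars therefore accounts for at most two pairs $(x,a)$. There are $3md$ line stars, and at most $2K/d$ are anchored in any part. So at most $3mK$ unordered pairs of line stars are anchored in a common part, and case (iv) accounts for at most $6mK=\delta_0md^2/10$ pairs.

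We now bound the number of bad pairs from below. Fix $a$. If $(x,a)$ is not bad, color $x$ with the common direction of the line stars into which its five nodes are matched. Color the remaining vertices arbitrarily. Suppose $f=\{x,x'\}$ and neither $(x,a)$ nor $(x',a)$ is bad. Then $(f,x,a)$ and $(f,x',a)$ are matched to different positive nodes with label $(f,a)$, so $x$ and $x'$ receive different colors. Every monochromatic edge thus has an endpoint $x$ for which $(x,a)$ is bad. As $F$ is a 5-regular \textsc{No} instance, there are at least $\delta_0m/5$ such vertices. Summing over $a$ gives
\[
\frac{\delta_0md^2}5\le2\,\cut(\cS)+2|Z|+\Delta+\frac{\delta_0md^2}{10}.
\]
Since $\delta_0md^2/10=\delta M$, the claim follows.
\end{proof}

\subsection{Encoding Labels as Sizes}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Distinct labels $r,r'$ share their symbol at position $h$ only if $p_h$ divides $r-r'$. This happens for at most $\log R$ positions. Each label $r$ occurring in $S$ therefore has at least $P-K\log R\ge P/2$ symbols that belong to no other label occurring in $S$. For each such symbol $q$, the value $|u_q(S)|$ equals the contribution of $r$ to $\imb(S)$. Summing over $r$ proves the lemma.
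\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offsets}]
We list a small family of test relations, choose offsets that avoid them, and then show that this suffices.

\emph{The test relations.} Put $\tau_k=\Lambda^{-4k}$, and let $\mathbf e_0,\dots,\mathbf e_Q$ be the standard basis vectors. Consider all sums of at most $k$ vectors $\pm2^j\mathbf e_q$ with $\tau_k\le2^j<8\Lambda$. Reduce each coordinate modulo $8\Lambda$ into $(-4\Lambda,4\Lambda]$. Let $Y_k$ be the set of resulting vectors $z$ that have $|z_q|\ge1/2$ for some $q\ge1$. There are $(4k+1)\log\Lambda+3\le8\Lambda\log\Lambda$ choices of $j$. The number of choices for one summand, including zero, is thus at most $2(\Lambda+1)\cdot8\Lambda\log\Lambda+1\le\Lambda^3$. Hence $|Y_k|\le\Lambda^{3k}$, and all the sets $Y_k$ can be listed in time $A^{O(1)}$.

\emph{Choosing the offsets.} Draw each $\xi_q$ independently and uniformly from the $A/2$ multiples of $1/A$ in $[0,1/2)$. Say that $z\in Y_k$ \emph{fails} if $|z_0+\sum_{q\ge1}z_q\xi_q|\le3k\tau_k$. Choose $q\ge1$ with $|z_q|\ge1/2$ and condition on the other offsets. Failure confines $\xi_q$ to an interval of length at most $12k\tau_k$, so it has probability at most $24k\tau_k+2/A\le26k\tau_k$. The expected number of failures over all $k\le\kappa$ is at most $\sum_{k\ge1}26k\Lambda^{-k}<1$.

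Fix the offsets one at a time so that the conditional expectation never increases. Each conditional failure probability can be computed exactly by convolution, because the terms $z_q\xi_q$ are independent and all partial sums are multiples of $A^{-2}$ of absolute value at most $4\Lambda(Q+1)$. In time $A^{O(1)}$ we obtain offsets for which no vector fails.

\emph{General relations.} Let $y=(y_0,\dots,y_Q)$ be as in the statement. If $y_1=\dots=y_Q=0$, there is nothing to prove. Otherwise, scale $y$ by a power of two so that $1\le\max_{q\ge1}|y_q|<2$. It suffices to show that $|y_0+\sum_{q\ge1}y_q\xi_q|\ge2\tau_k$. This is immediate if $|y_0|>Q+1$, so assume $|y_0|\le Q+1$.

Write the coordinates of $y$ using at most $k$ signed powers of two in total, and delete the terms of absolute value below $\tau_k$. The resulting vector $z$ satisfies $\|y-z\|_1\le k\tau_k\le1/2$. Its coordinates have absolute value at most $Q+2<4\Lambda$, and $|z_q|\ge1/2$ for some $q\ge1$. Terms of absolute value at least $8\Lambda$ vanish modulo $8\Lambda$, so $z\in Y_k$. Since $z$ does not fail,
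\[
\Bigl|y_0+\sum_{q\ge1}y_q\xi_q\Bigr|\ge3k\tau_k-k\tau_k\ge2\tau_k.\qedhere
\]
\end{proof}

\subsection{The Hard Instance}

We use the following facts about the heads of a strand, rooted at head $0$. They follow directly from the rule $j\mapsto j-\low(j)$. The descendants of a head $j\ge1$, including itself, are $j,\dots,j+\low(j)-1$. Every dyadic interval of heads induces a subtree rooted at its first head, and exactly one edge joins its two halves.

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Group the strands of the nodes of $H$ as in Lemma~\ref{lem:signed}(a). Add $6d$ neutral red strands to each group of size $10d$. This uses at most $0.6M\le M'-M$ strands. The number of remaining neutral red strands is even, so we divide them into groups of two. Every group now has $16d$, $2d$ or $2$ strands. Within each group, pair each signed strand with one of the same label and opposite sign, and pair the neutral strands with each other.

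List the red vertices group by group, with larger groups first, and pair by pair within each group. Within a pair, for $j=0,\dots,PN-1$, list atom $j$ of the first strand and then atom $j$ of the second, each in path order. These two atoms have exactly $2A$ vertices together. Each such double atom, each pair and each group is therefore a cluster of the complete binary tree on this list. Build the blue tree in the same way, using groups of two, and let $T$ be the fold of the two trees. Then $T$ is perfectly balanced and exactly fair.

Consider the edges inside strands that are cut by one split of the red tree or the blue tree. A split within a double atom cuts at most one path edge. A split of several double atoms within a pair cuts one edge between heads in each of the two strands. A split of several pairs cuts no edge inside a strand. Each split of $T$ thus cuts at most four such edges. There are $\log n$ levels of splits, and the clusters at each level have total size $n$, so these edges cost at most $4n\log n$.

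Each of the fewer than $M$ edges copied from $H$ lies within a group, and hence within a cluster of $T$ of size at most $32dD$. By \eqref{eq:params}, these edges cost at most $32dDM\le8dn\le8n\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $t_0=KD/2$, which is at least $N$ for large $m$, and let $X=\cut(\cP_{t_0})$. If $X\ge\delta M/8$, then Lemma~\ref{lem:levels} and \eqref{eq:params} give
\[
\cost(T)\ge\frac{\delta KDM}{16}\ge\frac{\delta Kn}{128}=\Omega(n\log^2n).
\]
Assume now that $X<\delta M/8$. For $C\in\cP_{t_0}$, let $S_C$ be the set of nodes of $H$ whose strand has head $0$ in $C$. The nonempty sets $S_C$ form a partition $\cS$. Let $Z$ be the set of nodes whose strand meets more than one part of $\cP_{t_0}$. Each of these strands contains a cut edge, so $\cut(\cS)+|Z|\le X$.

The strands of the nodes in $S_C\setminus Z$ lie entirely in $C$, and each has at least $D/2$ vertices. Therefore $|S_C\setminus Z|\le K$, and Lemma~\ref{lem:signed}(b) gives
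\[
\sum_C\imb(S_C\setminus Z)\ge\delta M-2X.
\]
The charge $y(C)$ equals $N\,u(S_C\setminus Z)$ plus the contribution of the heads in $C$ from strands of nodes in $Z$. Over all $C$, the latter contributions have total $\ell_1$ norm at most $|Z|PN\le XPN$. By Lemma~\ref{lem:code},
\[
\sum_{C\in\cP_{t_0}}\|y(C)\|_1\ge\frac{PN}2(\delta M-2X)-XPN\ge\frac{\delta MPN}4\ge\frac{\delta n}{32A}.
\]
For $t<N$, the partition $\cP_t$ refines $\cP_{t_0}$. By additivity and the triangle inequality, the same lower bound holds for $\cP_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
Fix a block $b$, and let $c_b$ be the number of edges between heads of $b$ that have exactly one endpoint in $C$. The indicator of $C$ at a head equals its value at the first head of $b$, plus its changes along the path from that head. Sum this identity over the $N$ heads of $b$. The first head contributes $0$ or $N$. A cut edge from $j-\low(j)$ to $j$ contributes $\pm\low(j)$. Thus $\wt(x_b(C))\le1+c_b$, which is at most $2c_b$ if $c_b\ge1$. If $c_b=0$, then $x_b(C)$ is $0$ or $N$, and $|C|<N$ forces it to be $0$. Finally, $\sum_bc_b\le\partial(C)$.
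\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
From $1/A\le\epsilon\le\Lambda^{-20}$ we get $1\le k\le\kappa/5$ and $\epsilon\le\Lambda^{-20k}$. In particular, $2k^2\le2\Lambda^2\le A$. Call an atom \emph{broken} if it meets both $C$ and its complement. At most $\partial(C)$ atoms are broken. Also $\partial(C)\ge1$, because $C$ is smaller than every component of $G$.

\emph{Case 1: $|C|\le t\,\partial(C)/k$.} Each head in $C$ belongs either to a broken atom or to an atom of at least $A/2$ vertices contained in $C$. The norm $\|y(C)\|_1$ is at most the number of heads in $C$. Since $t\ge kA$,
\[
\|y(C)\|_1\le\frac{2|C|}A+\partial(C)\le\frac{3t}{kA}\,\partial(C).
\]

\emph{Case 2: $|C|>t\,\partial(C)/k$.} Then $\partial(C)\le k-1$ and $|C|>A^3/k\ge A\ge1/\epsilon$. We claim that there are $\sigma\in\{1,-1\}$ and a number $z$, either zero or a power of two, with
\begin{equation}\label{eq:tight}
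|\red(C)+\sigma\,\blue(C)-z|\le\Lambda\epsilon|C|.
\end{equation}
If $T$ is $\epsilon$-fair, take $\sigma=-1$ and $z=0$. The left side is then at most $2\epsilon|C|$. If $T$ is $\epsilon$-relatively balanced and $C$ has depth $i$, take $\sigma=1$ and $z=n/2^i$. Lemma~\ref{lem:drift} gives $i\le2\log n\le\Lambda/8$, so $\epsilon i\le1/4$. The same lemma then bounds the left side by $8\epsilon i|C|\le\Lambda\epsilon|C|$. This proves the claim.

Let $x_{\red}$ and $x_{\blue}$ be the numbers of red and blue heads in $C$. Put $y_0=x_{\red}+\sigma x_{\blue}-z/A$ and $y_q=y_q(C)$ for $q\ge1$. Suppose we count an atom in full when its head lies in $C$, and not at all otherwise. This count is exact for unbroken atoms and errs by less than $2A$ for each broken atom. All signed strands are red, so
\[
\Bigl|\red(C)+\sigma\,\blue(C)-z-A\Bigl(y_0+\sum_{q\ge1}y_q\xi_q\Bigr)\Bigr|\le2A\,\partial(C).
\]
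We also have $2\,\partial(C)\le2k\le(2k^2/A^2)\,|C|/A\le\epsilon|C|/A$. Combining these bounds with \eqref{eq:tight} gives
\[
\Bigl|y_0+\sum_{q\ge1}y_q\xi_q\Bigr|\le\frac{2\Lambda\epsilon|C|}A.
\]
Each $x_b(C)$ appears, up to sign, once in $y_0$ and in at most one other $y_q$. By Lemma~\ref{lem:digits},
\[
\sum_{q=0}^Q\wt(y_q)\le4\,\partial(C)+1\le4k\le\kappa.
\]
Apply Lemma~\ref{lem:offsets} with $4k$ in place of $k$. Using $Q\le\Lambda$ and $\epsilon\le\Lambda^{-20k}$, we obtain
\[
\|y(C)\|_1\le Q\,\Lambda^{16k}\cdot\frac{2\Lambda\epsilon|C|}A\le\frac{2}{\Lambda^2}\cdot\frac{|C|}A\le\frac{\delta|C|}{64A},
\]
where the last inequality holds for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The forest $G$ is computed from $F$ in deterministic polynomial time (Appendix~\ref{apx:runtime}). If $F$ is a \textsc{Yes} instance, Lemma~\ref{lem:yes} gives the first case. Let $F$ be a \textsc{No} instance, let $\epsilon\in[n^{-1/6},1/6)$, and let $T$ be $\epsilon$-relatively balanced or $\epsilon$-fair. By \eqref{eq:params}, $\epsilon\ge1/A$.

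Suppose first that $\epsilon>\Lambda^{-20}$. Then $\log(1/\epsilon)=O(\log\log n)$, so it suffices to show $\cost(T)=\Omega(n\log n)$. For $t<N$, the partition $\cP_t$ has at least $n/t$ parts, and each has an edge leaving it. Hence $t\cdot\cut(\cP_t)\ge n/2$. Summing over the $\log N=\Omega(\log n)$ powers of two below $N$, Lemma~\ref{lem:levels} gives the bound.

Now suppose $\epsilon\le\Lambda^{-20}$, and define $k$ as in Lemma~\ref{lem:local}. Then $k=\Omega(\log(1/\epsilon)/\log\log n)$. If the first alternative of Lemma~\ref{lem:coarse} holds, we are done, because $\log(1/\epsilon)\le\log n$. Otherwise, let $A^3\le t<N$ and sum Lemma~\ref{lem:local} over $C\in\cP_t$:
\[
\frac{\delta n}{32A}\le\sum_{C\in\cP_t}\|y(C)\|_1\le\frac{\delta n}{64A}+\frac{6t}{kA}\,\cut(\cP_t).
\]
Thus $t\cdot\cut(\cP_t)\ge\delta kn/384$. The interval $[A^3,N)$ contains $\log A\ge\frac16\log n$ powers of two. By Lemma~\ref{lem:levels},
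\[
\cost(T)\ge\frac{\delta\,k\,n\log n}{4608}=\Omega\Bigl(\frac{\log(1/\epsilon)}{\log\log n}\cdot n\log n\Bigr).
\]
All implied constants depend only on $\delta_0$. Theorem~\ref{thm:pcp} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\epsilon=n^{-1/6}$ in Theorem~\ref{thm:main}. Under any of the three constraints, the optimum is at most $12\,n\log n$ in the first case and is $\Omega(n\log^2n/\log\log n)$ in the second. This gives the hardness of approximation.

\citet{hogemo} give a polynomial-time $2$-approximation for unconstrained $\cost$ on unweighted trees. It extends to forests, since connected components can be separated first at no cost. Composing it with a reduction of loss $o(\log n/\log\log n)$ would contradict the hardness just proved. Composing it with Theorem~\ref{thm:upper} gives an $O(\log n)$-approximation for perfect balance, because the unconstrained optimum is at most the balanced optimum.
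\end{proof}

\section{Runtime}\label{apx:runtime}

\paragraph{Theorem~\ref{thm:upper}.} For a cluster of size $s$, one traversal of $T$ finds the pieces in $O(n)$ time. Each edge inside the cluster is cut by at most two cyclic intervals of arc positions, so prefix sums give the weights of all $s$ arc splits in $O(s^2)$ time. There are fewer than $n$ splits. Each child has at most two thirds of the size of its parent, so the sum of $s^2$ over all clusters is $O(n^2)$. The total time is $O(n^2)$.

\paragraph{Theorem~\ref{thm:main}.} The signed forest and the symbols take time polynomial in $m$ to construct. We have $A\le2M'P\Lambda^4=m(\log m)^{O(1)}$, so Lemma~\ref{lem:offsets} finds the offsets in polynomial time. The forest $G$ has $n\le A^6$ vertices and can then be written down directly.

\end{document}
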